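# Routing and Successive Decoding Suffice to Multicast Correlated Sources over a Non-Amplifying Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han characterized when correlated sources can be multicast to several sinks, and raised the question of when source coding can be separated from network coding. We consider stationary ergodic sources and networks of independent discrete memoryless channels, with cycles allowed, in which every source can reach every sink. Suppose that no node other than a sink has more outgoing than incoming capacity, as is the case when all links have equal capacities in both directions. We prove that, whenever any code can multicast the sources, this can be done with no network coding and no joint decoding, for any numbers of sources and sinks. If opposite capacities differ by a factor of at most $\alpha$, the worst-case price of separation is exactly $\alpha$. In undirected networks it is exactly $2$. We also obtain a formula for the minimum cost when all nodes are sinks, and a matching condition for a class of networks with dependent channels.

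**Index terms:** correlated sources, multicast, separation, routing, Slepian–Wolf coding, successive decoding, arborescence, polymatroid

## 1 Introduction

Han [1] proved that correlated sources can be multicast over an acyclic network of independent channels if and only if no conditional entropy rate exceeds the corresponding minimum cut. His codes, like the random linear codes of Ho et al. [2], mix all the sources inside the network, and each sink decodes them all at once. With a single sink, Slepian–Wolf coding followed by routing is enough [3], [4]. Han identifies separation for several sinks as a central and largely open issue.

Ramamoorthy, Jain, Chou and Effros [5] showed that separation holds for two sources and two sinks, but can fail as soon as there are three of either. Salamatian, Cohen and Médard [6] gave low-complexity schemes that exploit Gács–Körner common information.

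We show that separation can fail only if the network contains an *amplifying* node: a node, other than a sink, whose outgoing capacity exceeds its incoming capacity. A network of symmetric full-duplex links has no such node. Throughout, the sources are stationary and ergodic, the channels are discrete and memoryless, and every source has a directed path to every sink. The channels are independent except in the last item below.

1. Without amplifying nodes, Han's bound is attained as follows (Theorem 3.1). Each source computes one bit string per block. The network forwards prefixes of these strings. Each sink decodes one source at a time with an ordinary side-information decoder.
2. If the network is also strongly connected, the routes and decoding orders can be chosen by a polynomial-time rule that observes only the edge loads (Theorem 3.2).
3. The worst-case price of separation is exactly $\alpha$ when opposite capacities differ by a factor of at most $\alpha$, and exactly $2$ in undirected networks (Theorem 5.1).
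4. The cut-set condition remains necessary and sufficient for a class of networks in which the links entering a node are dependent (Theorem 6.1). The class includes arbitrarily correlated additive noise on those links when all nodes are sinks.

The closest earlier work is combinatorial. For a single source, routing is optimal when all nodes are sinks by Edmonds [7], and when no relay amplifies by Bang-Jensen, Frank and Jackson [8]. It is within a factor $2$ of optimal in undirected networks by Li, Li and Lau [9]. Durand de Gevigney, Nguyen and Szigeti [10] packed arborescences so that *every* node receives a base of a matroid, and Matsuoka and Szigeti [11] gave a polymatroid version. Their cut condition is the analogue of Han's when all nodes are sinks. A general base, however, corresponds to a rate point that calls for a joint decoder. Our construction allows relays and sources that are not sinks, and it delivers corner points whose decoding orders are compatible along the routes.

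The results concern chiefly networks with cycles, since in the model of [1] a source has no incoming edge and therefore amplifies. Cycles provide feedback, which can increase the capacity of a channel with memory. This is why we take the channels to be memoryless.

Section 2 fixes the notation. Section 3 states and proves the main result, and Section 4 gives three examples. Section 5 treats the price of separation, and Section 6 treats dependent channels.

## 2 Preliminaries and Notations

*A. Communication networks*

A network $\mathcal N=(V,E,c)$ is a finite directed graph $G=(V,E)$ without loops, with capacities $c_e>0$. We put $c_{uv}=0$ for $(u,v)\notin E$. There are $p\ge1$ source nodes, forming the set $\Phi$, and $q\ge1$ sinks, forming the set $\Psi$. The two sets may overlap. We call $\mathcal N$ *connected* if every source has a directed path to every sink.

For $U\subset V$, let $\partial U$ be the set of pairs $(u,v)$ with $u\notin U$ and $v\in U$, and let $c(\partial U)$ be their total capacity. Put $c^{\rm in}(v)=\sum_uc_{uv}$ and $c^{\rm out}(v)=\sum_uc_{vu}$. The symbol $\subset$ allows equality.

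**Definition 2.1.** A non-sink node is *shared* if two different sinks can be reached from it along directed paths that have no sink as an inner node. The network is *non-amplifying* if every shared node $v$ satisfies
$$c^{\rm out}(v)\le c^{\rm in}(v).\tag{2.1}$$

Symmetric networks ($c_{uv}=c_{vu}$) are non-amplifying. So are all networks with $\Psi=V$, and all networks with a single sink.

*B. Sources and channels*

The process $X_\Phi=(X_s)_{s\in\Phi}$ has finite alphabets and is jointly stationary and ergodic. For $U\subset V$ we write $X_U$ for $X_{U\cap\Phi}$. Without a block-length superscript, $H$ denotes an entropy rate or a conditional entropy rate, in bits. Each edge $e$ is a discrete memoryless channel of capacity $c_e$. Until Section 6 these channels are independent.

*C. Encoding and decoding*

In a $(k,N)$ code, each source node $s$ is given $X_s^k$, and the network is used $N$ times. At each time, each node chooses the inputs of its outgoing edges as functions of its source block, if any, and of the outputs it has already received. Finally, each sink estimates $X_\Phi^k$.

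**Definition 2.2.** The source is *transmissible at ratio* $b>0$ if for every $\varepsilon>0$ there is a $(k,N)$ code with $k\ge1/\varepsilon$, $N\le(b+\varepsilon)k$, and error probability at most $\varepsilon$ at each sink.

**Definition 2.3.** It is *separately transmissible at ratio* $b$ if these codes can be taken in the following form.

1. Each source node maps its block to a bit string of fixed length.
2. Each sink is assigned a set of positions in these strings. An arbitrary network code, which sees only the strings, delivers the assigned bits. Its error probability at each sink is at most $\varepsilon$ for every value of the strings.
3. Each sink estimates $X_\Phi^k$ from its assigned bits and its own source block.

This definition is modelled on [5]. Different sinks may be assigned different bits.

*D. Plans*

**Definition 2.4.** A *plan* $\pi$ in a directed graph on $V$ consists of two parts.

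1. Each sink $t$ has a linear order on $\Phi$, beginning with $t$ if $t\in\Phi$. We write $B_t(s)$ for the set of sources that precede $s$.
2. Each pair $(s,t)\in\Phi\times\Psi$ with $s\ne t$ has a *supplier* $\sigma(s,t)\in\{s\}\cup\Psi$ and a simple directed path $P(s,t)$ from the supplier to $t$.

We require that iterating $t\mapsto\sigma(s,t)$ leads to $s$, and that
$$B_{t'}(s)\subset B_t(s)\qquad\text{whenever }t'=\sigma(s,t)\ne s.\tag{2.2}$$

Let $h$ be a nondecreasing set function on $\Phi$ with $h(\emptyset)=0$, and extend it by $h(U)=h(U\cap\Phi)$. The *rates* and the *load* of a plan are
$$R_t(s)=h(B_t(s)\cup\{s\})-h(B_t(s)),\qquad L^h_\pi(e)=\sum_{(s,t):\,e\in P(s,t)}R_t(s).$$
For coding we use $h_\eta(S)=H(X_S)+\eta|S|$, $S\subset\Phi$. Then $R_t(s)=H(X_s|X_{B_t(s)})+\eta$.

The next lemma is Cover's binning argument [12], applied to prefixes.

**Lemma 2.1.** Fix $\eta>0$. For $s\in\Phi$ and $B\subset\Phi\setminus\{s\}$, put $\nu(s,B)=\lfloor n(H(X_s|X_B)+\eta)\rfloor$. There are maps $g_s:\mathcal X_s^n\to\{0,1\}^{\nu(s,\emptyset)}$ such that, for all $(s,B)$, the block $X_s^n$ can be recovered from $X_B^n$ and the first $\nu(s,B)$ bits of $g_s(X_s^n)$, with error probability tending to $0$ as $n\to\infty$.

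*Proof.* Choose all values of the $g_s$ independently and uniformly. Given $x_B$, the decoder looks for a unique $x$ that has the correct prefix and satisfies
$$-\log P(x|x_B)\le n(H(X_s|X_B)+\eta/2).$$
By the Shannon–McMillan–Breiman theorem, the true block satisfies this inequality with probability tending to $1$. At most $2^{n(H(X_s|X_B)+\eta/2)}$ blocks satisfy it, so a false match has probability at most $2^{1-n\eta/2}$. Sum over the finitely many pairs $(s,B)$, and fix maps that do no worse than the average. ∎

A *plan code* cuts the source sequence into blocks of length $n$ and assigns a plan to each block. The first $\nu(s,B_t(s))$ bits of $g_s(X_s^n)$ travel along $P(s,t)$, protected on each edge by a channel code. The supplier has these bits by (2.2), because $\nu(s,B)$ is nonincreasing in $B$. Each sink then applies Lemma 2.1 to the sources in its own order. The data bits are only forwarded and are never combined.

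*E. Capacity functions*

As in [1], for $\emptyset\ne S\subset\Phi$ put
$$\rho_{\mathcal N}(S)=\min\{c(\partial U):\ U\cap S=\emptyset,\ U\cap\Psi\ne\emptyset\},$$
where $\min\emptyset=\infty$. With $\overline S=\Phi\setminus S$, Han's condition at ratio $b$ is
$$H(X_S|X_{\overline S})\le b\,\rho_{\mathcal N}(S)\qquad(\emptyset\ne S\subset\Phi).\tag{2.3}$$
It is equivalent to
$$H(X_\Phi|X_U)\le b\,c(\partial U)\qquad(U\subset V,\ U\cap\Psi\ne\emptyset).\tag{2.4}$$
For one direction, take $S=\Phi\setminus U$. For the other, note that $H(X_S|X_{\overline S})\le H(X_\Phi|X_U)$ when $U\cap S=\emptyset$.

## 3 Main Result

**Theorem 3.1.** Let $\mathcal N$ be a connected non-amplifying network of independent discrete memoryless channels, and let $X_\Phi$ be stationary and ergodic. The following are equivalent.

1. $X_\Phi$ is transmissible at ratio $b$.
2. Condition (2.3) holds.
3. $X_\Phi$ is separately transmissible at ratio $b$ by plan codes.

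**Remark 3.1.** For $q=1$ we recover the separation theorem of [3], [4]. The implication from 1 to 2 is the usual cut-set bound and holds in every network. The new part is the implication from 2 to 3 for several sinks.

**Remark 3.2.** Prefixes may be replaced by any sets of positions that shrink as $B$ grows. For memoryless binary sources, the transmitted positions in source polarization [13] have this property, since side information cannot increase a Bhattacharyya parameter. Each source encoding or decoding then takes $O(n\log n)$ operations.

*Proof of Theorem 3.1*

Clearly 3 implies 1.

*1. Converse part:*

Fix a $(k,N)$ code and a set $U$ that contains a sink. Let $\xi_{e,i}$ and $Z_{e,i}$ be the input and output of edge $e$ at time $i$. Let $Z_{U,i}$ collect the outputs of all edges with head in $U$, and put $\Omega_i=(X_U^k,Z_U^{i-1})$. Since the channels are independent and memoryless,
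$$I(X_\Phi^k;Z_{U,i}|\Omega_i)\le\sum_{e:\ \text{head in }U}\big[H(Z_{e,i}|\Omega_i)-H(Z_{e,i}|\xi_{e,i})\big].$$
If the tail of $e$ also lies in $U$, then $\xi_{e,i}$ is a function of $\Omega_i$ and the term vanishes. Every other term is at most $c_e$. Summing over $i$ gives
$$I(X_\Phi^k;Z_U^N|X_U^k)\le N\,c(\partial U).\tag{3.1}$$
By Fano's inequality,
$$H(X_\Phi^k|X_U^k)\le Nc(\partial U)+1+\varepsilon k\log|\mathcal X_\Phi|.$$
Dividing by $k$ and letting $\varepsilon\to0$ yields (2.4).

*2. Direct part:*

The main step is the following lemma. For given edge prices, it constructs one plan that works for all entropy functions at once. A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 3.1.** Let $(V,F)$ be a strongly connected directed graph with prices $\ell_e\ge0$. From this graph, its prices, $\Phi$ and $\Psi$ alone, one can compute in $O(|V|^3)$ arithmetic operations a plan $\pi$ in $(V,F)$, a laminar family $\mathcal L$ of sets that meet $\Psi$, and numbers $y_U\ge0$ with the following properties.

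(a) If $c\in\mathbb R_+^F$ satisfies (2.1) at every non-sink, then $\sum_{U\in\mathcal L}y_U\,c(\partial U)\le\ell\cdot c$.

(b) For every nondecreasing $h$, we have $\ell\cdot L_\pi^h\le\sum_{U\in\mathcal L}y_U\,(h(V)-h(U))$.

*Proof.* The merging step below is the cycle contraction of the minimum arborescence algorithm of Chu, Liu and Edmonds [14], run without a root.

*Step 1: Modified distances.* Let $\operatorname{dist}$ be the shortest-path distance under $\ell$, and put
$$\theta(v)=\min_{t\in\Psi}\operatorname{dist}(t,v),\qquad d(u,v)=\operatorname{dist}(u,v)+\theta(u)-\theta(v).$$
Then $\theta\ge0$, and $\theta$ vanishes on $\Psi$. The function $d$ is nonnegative and obeys the triangle inequality. Every node $v$ has an *owner* $o(v)\in\Psi$ with $d(o(v),v)=0$. For a sink $t$ we take $o(t)=t$.

*Step 2: The family $\mathcal L$.* We maintain a collection of disjoint *clusters*. Initially these are the sets $\{t\}$, $t\in\Psi$. Nodes in no cluster are *free*. We preserve the property that a cluster contains the owner of each of its nodes. The family $\mathcal L$ consists of all sets that are ever clusters. For $K\in\mathcal L$ and $v\in K$, write
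$$r_K(v)=\sum_{U\in\mathcal L:\ v\in U\subset K}y_U,\qquad Y(K)=\sum_{U\in\mathcal L:\ U\subset K}y_U.$$

When a cluster $K\ne V$ is created, choose $y_K$ as large as possible subject to
$$r_K(t)\le d(u,t)\qquad(u\notin K,\ t\in K\cap\Psi).\tag{3.2}$$
The value $y_K=0$ is admissible. For an initial cluster this holds because $d\ge0$. For a later cluster it follows from (3.2) for the clusters from which it is formed. Hence $y_K\ge0$.

Choose an *entry* $(u_K,a_K)$, with $u_K\notin K$ and $a_K\in K\cap\Psi$, such that
$$r_K(a_K)=d(u_K,a_K).\tag{3.3}$$
If $o(u_K)\notin K$, replace $u_K$ by $o(u_K)$. This preserves (3.3), because
$$r_K(a_K)\le d(o(u_K),a_K)\le d(u_K,a_K).$$
Thus $u_K$ is either a sink or a non-sink whose owner lies in $K$. In the second case, $u_K$ is free as long as $K$ is a cluster.

Repeat the following operations until $V$ is a cluster, and then put $y_V=0$.

* *Absorption.* If $u_K$ is a non-sink for some cluster $K$, replace $K$ by $K\cup\{u_K\}$.
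* *Merging.* Otherwise, every $u_K$ is a sink in another cluster. So there are distinct clusters $K_1,\dots,K_m$, $m\ge2$, with $u_i:=u_{K_i}\in K_{i-1}$, indices being taken modulo $m$. Replace them by their union.

Both operations preserve the owner property and decrease the total number of clusters and free nodes. Hence there are fewer than $|V|$ operations. The family $\mathcal L$ is laminar, and all its members meet $\Psi$.

*Step 3: Proof of (a).* We first extend (3.2) to a non-sink $v\in K$. Such a node was absorbed by a cluster $J\subset K$, so $v=u_J$. The members of $\mathcal L$ that contain $v$ are exactly those that properly contain $J$. Therefore
$$r_K(a_J)=r_J(a_J)+r_K(v)=d(v,a_J)+r_K(v).$$
For $u\notin K$, inequality (3.2) now gives
$$r_K(v)\le d(u,a_J)-d(v,a_J)\le d(u,v).$$

Take any $(u,v)\in F$. The members of $\mathcal L$ that contain $v$ but not $u$ form a chain. Their total weight is $0$ if the chain is empty, and is $r_K(v)$ if $K$ is its largest member. In both cases it is at most $d(u,v)\le\ell_{uv}+\theta(u)-\theta(v)$. Multiplying by $c_{uv}$ and summing, we get
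$$\sum_Uy_U\,c(\partial U)\le\ell\cdot c+\sum_{v\notin\Psi}\theta(v)\big(c^{\rm out}(v)-c^{\rm in}(v)\big)\le\ell\cdot c.$$

*Step 4: Arborescences on the sinks.* For $K\in\mathcal L$ and $a\in K\cap\Psi$, we construct an arborescence $T(K,a)$ on $K\cap\Psi$, directed away from its root $a$. Its arcs are ordered pairs of sinks, and its total $d$-length is
$$d(T(K,a))=Y(K)-r_K(a).\tag{3.4}$$
For $K\ne V$, put $T^+(K)=T(K,a_K)\cup\{(u_K,a_K)\}$. By (3.3) and (3.4),
$$d(T^+(K))=Y(K).\tag{3.5}$$

For an initial cluster the arborescence has no arcs. An absorption changes neither the arborescence nor the right side of (3.4). If $K'$ arises by merging and $a\in K_j$, put
$$T(K',a)=T(K_j,a)\cup\bigcup_{i\ne j}T^+(K_i).$$
This is an arborescence that enters $K_{j+1},K_{j+2},\dots$ in turn. Its length is $\sum_iY(K_i)-r_{K_j}(a)=Y(K')-r_{K'}(a)$, as required.

*Step 5: The plan.* For the moment, regard every node as a source. For each $K\in\mathcal L$ we construct orders on $K$ for the sinks in $K$, together with suppliers in $K$, obeying the requirements of Definition 2.4. We show at the same time that
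$$\sum_{t\in K\cap\Psi}\ \sum_{s\in K\setminus\{t\}}d(\sigma(s,t),t)\,R_t(s)=\sum_{U\in\mathcal L:\ U\subset K}y_U\,(h(K)-h(U)).\tag{3.6}$$
Both sides vanish for an initial cluster. Orders are only ever extended at the end, so rates already defined do not change.

Suppose that $K'=K\cup\{u_K\}$ arises by absorption. Each sink $t\in K$ appends $u_K$ to its order and takes its parent in $T^+(K)$ as supplier. All these sinks have $B_t(u_K)=K$, so (2.2) holds, and the suppliers lead to $u_K$. By (3.5), both sides of (3.6) increase by $Y(K)(h(K')-h(K))$.

Suppose that $K'=K_1\cup\dots\cup K_m$ arises by merging. Each sink $t\in K_i$ appends the sets
$$K_{i-1},\ K_{i-2},\ \dots,\ K_{i+1}$$
in this sequence. Each appended set $K_j$ is listed in the order already used by the sink $u_{j+1}\in K_j$. For all the new sources, $t$ takes its parent in $T^+(K_i)$ as supplier. Thus, for $s\in K_j$ and $t\in K_i$ with $i\ne j$,
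$$B_t(s)=B_{u_{j+1}}(s)\cup K_{j+1}\cup\dots\cup K_i.\tag{3.7}$$
This set is the same for all sinks in $K_i$. It also contains $B_{u_i}(s)$: directly if $i=j+1$, and by (3.7) for $u_i\in K_{i-1}$ otherwise. Hence (2.2) holds. The suppliers lead from $t$ to $u_i,u_{i-1},\dots,u_{j+1}$, and from there to $s$ by induction.

For each sink $t\in K_i$, the new rates telescope:
$$\sum_{s\in K'\setminus K_i}R_t(s)=h(K')-h(K_i).$$
By (3.5), the new terms on the left side of (3.6) add up to $\sum_iY(K_i)(h(K')-h(K_i))$. This is exactly the amount by which the right side for $K'$ exceeds the sum of the right sides for the $K_i$. So (3.6) holds for $K'$.

Finally take $K=V$. Discard the sources outside $\Phi$, whose rates are zero, and let $P(s,t)$ be a simple shortest path from $\sigma(s,t)$ to $t$. The rates are nonnegative, and $\operatorname{dist}(u,t)\le d(u,t)$ for every sink $t$. Hence (3.6) gives (b).

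The distances and paths take $O(|V|^3)$ operations. Each of the fewer than $2|V|$ clusters takes $O(|V|^2)$ more. ∎

**Lemma 3.2.** Let $\mathcal N$ be non-amplifying and let $\beta>0$. Suppose that $h$ is strictly increasing on the subsets of $\Phi$, and that $h(V)-h(U)\le\beta\,c(\partial U)$ whenever $U$ meets $\Psi$. Then some probability distribution on plans in $G$ has mean load at most $\beta c$.

*Proof.* By scaling, take $\beta=1$. Let $v$ be a non-sink that is not shared. Let $t(v)$ be the only sink that a directed path from $v$ can meet first, or any sink if $v$ reaches none. Raise the capacity of the pair $(t(v),v)$ by $c^{\rm out}(v)$. Doing this for all such $v$ gives a vector $c'\ge c$ that satisfies (2.1) at every non-sink.

Let $F$ consist of all ordered pairs of distinct nodes. There are finitely many plans in $(V,F)$. If no convex combination of their loads were at most $c'$, a separating hyperplane would give $\ell\ge0$ with $\ell\cdot L^h_\pi>\ell\cdot c'$ for every $\pi$. But the plan of Lemma 3.1 satisfies
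$$\ell\cdot L_\pi^h\le\sum_Uy_U(h(V)-h(U))\le\sum_Uy_U\,c'(\partial U)\le\ell\cdot c'.\tag{3.8}$$
So such a combination exists.

All rates are positive, so its plans use only pairs with $c'_e>0$. None of their paths uses a raised pair $(t(v),v)$. Indeed, after $v$ such a path would follow edges of $G$ until it met a sink. That sink would be $t(v)$, which contradicts simplicity. Hence the plans lie in $G$, and their mean load is at most $c$. ∎

We can now finish the direct part. Assume (2.4). Fix $\kappa>1$ and put $\eta=(\kappa-1)b\min_ec_e/p$. (If $E$ is empty, there is nothing to send.) If $U$ meets $\Psi$ and does not contain $\Phi$, then some edge enters $U$ by connectedness. Therefore
$$h_\eta(V)-h_\eta(U)\le b\,c(\partial U)+p\eta\le\kappa b\,c(\partial U).$$
If $U\supset\Phi$, the left side is zero. Lemma 3.2 now gives a distribution on plans with
$$\mathbb E\,L_\pi^{h_\eta}\le\kappa b\,c.\tag{3.9}$$

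Approximating its positive probabilities by rationals, we obtain a list $\pi_1,\dots,\pi_m$, with repetitions, whose average load is at most $\kappa^2bc$. A *frame* consists of $m$ source blocks of length $n$, and the $j$th block uses $\pi_j$. We send $J$ frames. Time is divided into slots of $\lceil\kappa^3bmn\rceil$ network uses.

The *depth* of a hop of $P(s,t)$ is its position on the concatenation of paths that leads from $s$ through the suppliers to $t$. It is at most $\Delta=q|V|$. For frame $i$, perform each hop of depth $r$ in slot $i+r-1$. The bits needed for a hop have then arrived in an earlier slot.

In any slot, each hop of each $\pi_j$ serves at most one frame. Edge $e$ therefore carries at most $\kappa^2bmn\,c_e$ bits, at a rate of at most $c_e/\kappa$. Use a channel code whose maximal error probability tends to $0$.

For fixed $m$ and $J$, the numbers of channel codewords and source decodings are bounded. By Lemma 2.1, stationarity and the union bound, the error probability tends to $0$ as $n\to\infty$. Delivery of the bits is reliable for every value of the strings, so the code is separate. The ratio is asymptotically at most $\kappa^3b(1+\Delta/J)$, which can be made arbitrarily close to $b$. This proves Theorem 3.1. ∎

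Since the plan in Lemma 3.1 does not depend on $h$, the time-sharing can be found from observed traffic alone. We use the virtual queues of Sinha and Modiano [15].

**Theorem 3.2.** Let $G$ be strongly connected, and let (2.1) hold at every non-sink. Let $h$ be nondecreasing, with $h(\emptyset)=0$ and $h(V)-h(U)\le c(\partial U)$ whenever $U$ meets $\Psi$. Start from $Q_1=0\in\mathbb R^E$. In round $j$, use the plan of Lemma 3.1 for the prices $Q_j$, observe its load $L_j$, and put $Q_{j+1}=\max(Q_j+L_j-c,0)$ coordinatewise. Then, for all $m$ and $e$,
$$\frac1m\sum_{j=1}^mL_j(e)\le c_e+M\sqrt{|E|/m},\qquad M=\max\{q\,h(V),\ \max_ec_e\}.$$

*Proof.* As in (3.8), $Q_j\cdot(L_j-c)\le0$. Both $L_j(e)$ and $c_e$ lie in $[0,M]$. Hence $\|Q_{j+1}\|^2\le\|Q_j\|^2+|E|M^2$, and so $\|Q_{m+1}\|\le M\sqrt{|E|m}$. On the other hand, $Q_{m+1}(e)\ge\sum_{j\le m}(L_j(e)-c_e)$. ∎

Applied to $h_\eta$ and the capacities $\kappa bc$, this rule supplies the list of plans used above.

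## 4 Examples

*Example 1 (a ring).* Let the nodes $1,\dots,p$ form a directed ring, and let each be both a source and a sink. Sink $i$ uses the order $i,i-1,i-2,\dots$ and obtains all its bits from node $i-1$. The prefix of each string thus gets shorter as it travels. The load on the edge into $i$ is $H(X_\Phi|X_i)$, the least value allowed by (2.4).

This example also shows why the sinks must be allowed different rates. A rate vector common to all sinks, as in [1, Remark 5.2], would for $p=2$ have to satisfy
$$R_1\le H(X_1|X_2),\qquad R_2\le H(X_2|X_1),\qquad R_1+R_2\ge H(X_1X_2).$$
This is impossible when the mutual information rate is positive.

*Example 2 (minimum cost).* Suppose that any amount of capacity can be bought on the edges of a strongly connected graph, at unit prices $\ell_e$. We seek the infimum of the cost of transmission at ratio $1$. For one sink the answer is given by shortest paths [16]. For several sinks, Ramamoorthy [17] solves a linear program and uses joint decoding.

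If $\Psi=V$, the converse part and Lemma 3.1(a) bound the cost below by
$$\sum_{U\in\mathcal L}y_U\,H(X_\Phi|X_U).\tag{4.1}$$
By Lemma 3.1(b), buying the capacities $L_\pi^{h_\eta}$ approaches this bound as $\eta\to0$. Thus (4.1) is the exact answer, and *one plan is optimal for every source*.

Suppose in addition that the graph and the prices are symmetric. Let $\mathcal P_x$ be the partition of $V$ into the components formed by the edges of price at most $x$. Then (4.1) equals
$$\int_0^\infty\sum_{U\in\mathcal P_x}H(X_\Phi|X_U)\,dx.\tag{4.2}$$
To see this, let $\lambda(K)$ be the least price of an edge entering $K\ne V$. We claim by induction that $r_K$ is the constant $\lambda(K)$. This is clear for singletons. In a merger, symmetry gives $\lambda(K_{i-1})\le\lambda(K_i)$ around the cycle, so these numbers have a common value $\mu(K')$. Hence $y_{K'}=\lambda(K')-\mu(K')$ if $K'\neq V$, and the claim follows.

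Put $\mu=0$ for singletons. The nodes of $K$ are joined by edges of price at most $\mu(K)$, so $K\in\mathcal P_x$ for $\mu(K)\le x<\lambda(K)$. Along the chain of clusters containing any given node, these intervals partition $[0,\mu(V))$. This gives (4.2).

*Example 3 (one amplifying node).* Let $q\ge2$, and let $A_1,\dots,A_q$ be independent sequences of independent fair bits. The network has a hub $0$ and sinks $t_1,\dots,t_q$. For $i\ne j$, a source $s_{ij}$ observes $A_j$ and is joined to $t_i$ by edges of capacity $1$ in both directions. Each edge $(0,t_i)$ has capacity $1$, and each edge $(t_i,0)$ has capacity $u\ge1/(q-1)$.

The source is transmissible at ratio $1$. Cut each block of $A_j$ into equal pieces $A_{j,i}$, $i\ne j$. Sink $t_i$ collects its adjacent sources and sends $\bigoplus_{j\ne i}A_{j,i}$ to the hub. The hub sends to $t_j$ the $q-1$ sums that came from the other sinks. In the sum from $t_i$, the only term unknown to $t_j$ is $A_{j,i}$. Channel coding and pipelining are done as in Section 3.

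We claim that separate transmission at ratio $b$, with any capacities on this graph, requires
$$b\sum_ic_{t_i0}\ge q\qquad\text{and}\qquad b\sum_ic_{0t_i}\ge q.\tag{4.3}$$
Take a separate $(k,N)$ code with $\varepsilon<1/(2q)$. Let $m_{ij}$ be the number of bits of $s_{ij}$ assigned to $t_j$. All other bits assigned to $t_j$ are jointly independent of $A_j$. Given the true bits, the decoder of $t_j$ succeeds with probability at least $1-2\varepsilon\ge1/2$. Counting its possible outputs gives $\sum_im_{ij}\ge k-1$.

Now run the network code on independent uniform strings. Call $t_i$ together with its adjacent sources the $i$th branch. Apply (3.1) and Fano's inequality, first to the complement of branch $i$ and then to branch $j$. This gives
$$(1-q\varepsilon)\sum_jm_{ij}\le Nc_{t_i0}+1,\qquad(1-\varepsilon)\sum_im_{ij}\le Nc_{0t_j}+1.$$
Sum the first inequality over $i$ and the second over $j$, divide by $k$, and let $\varepsilon\to0$. This proves (4.3).

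## 5 The Price of Separation

An *undirected network* assigns a total capacity $\bar c_{uv}$ to each link. A *split* of it is a network with $c_{uv}+c_{vu}\le\bar c_{uv}$. The *even split* has capacity $\bar c_{uv}/2$ in each direction.

**Theorem 5.1.** Consider stationary ergodic sources and independent discrete memoryless channels.

1. Let $\alpha\ge1$, and let $\mathcal N$ be connected, with $c_{uv}\le\alpha c_{vu}$ for all $u,v$. A source that is transmissible at ratio $b$ is separately transmissible by plan codes at ratio $\alpha b$.
2. Suppose that a source is transmissible at ratio $b$ over some split of a connected undirected network. Then it is separately transmissible by plan codes at ratio $2b$ over the even split.
3. Neither $\alpha$ nor $2$ can be replaced by a smaller constant, even if all separate codes and all splits are allowed.

*Proof.* For statement 1, put $c'_{uv}=\max(c_{uv},c_{vu})$. This vector is symmetric, and $c\le c'\le\alpha c$. By the converse part, (2.4) holds for $c$, and hence for $c'$. So (3.9) holds with right side $\kappa bc'\le\kappa\alpha bc$. The coding argument after (3.9) gives ratio $\alpha b$.

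For statement 2, every split has $c_{uv}\le\bar c_{uv}$. The even split therefore satisfies (2.4) at ratio $2b$, and Theorem 3.1 applies.

For statement 3, take Example 3 with $u=1/\alpha$ and $q\ge\alpha+1$. The source is transmissible at ratio $1$, while (4.3) forces $b\ge\alpha$ for separate codes.

Next take Example 3 with $u=1/(q-1)$. It is a split of the undirected network with total capacity $q/(q-1)$ on each hub link and $2$ on the other links. For every split, adding the two inequalities in (4.3) gives $b\ge2-2/q$. Let $q\to\infty$. ∎

**Remark 5.1.** In the first of these examples, the hub is the only non-sink that violates (2.1), and it does so by the factor $\alpha$. Thus Theorem 3.1 becomes false if (2.1) is relaxed by any factor greater than $1$, even at a single node.

## 6 Dependent Channels

Han [1, Remark 5.4] also raises the case of channels that are not independent. The laminar structure in Lemma 3.1 lets us treat dependence among the edges that enter the same node.

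Let $E_v$ be the set of edges entering $v$. Node $v$ now observes the output $Z_v$ of a discrete memoryless multiple-access channel with inputs $(\xi_e)_{e\in E_v}$. The channels of different nodes are independent. For $A\subset E_v$ and $U\subset V$, put
$$f_v(A)=\max I(\xi_A;Z_v|\xi_{E_v\setminus A}),\qquad f(U)=\sum_{v\in U}f_v(E_v\cap\partial U),$$
where the maximum is over all joint input distributions. Call the channel of $v$ *regular* if a single product distribution attains all its maxima.

Independent links form a regular channel. So does
$$Z_v=\sum_{e\in E_v}\gamma_e(\xi_e)+W_v,$$
where the $\gamma_e$ are homomorphisms of finite abelian groups, and the noise $W_v$ is independent of the inputs and has any law. Indeed, the mutual information for $A$ is at most $H(\sum_{e\in A}\gamma_e(\xi_e)+W_v)-H(W_v)$. Adding an independent uniform element of the subgroup $\sum_{e\in A}\operatorname{im}\gamma_e$ cannot decrease the first entropy. Independent uniform inputs attain the resulting bound. This class includes parallel links $Z_v=(\xi_e+W_e)_{e\in E_v}$ with arbitrarily correlated noises.

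**Theorem 6.1.** Suppose that the channel of every node is regular, that $f_v(\{e\})>0$ for all $v$ and $e\in E_v$, and that every source has a directed path to every sink. Suppose also that
$$\sum_{w:\,(v,w)\in E}f_w(\{(v,w)\})\le f_v(E_v)\qquad(v\notin\Psi),\tag{6.1}$$
which is vacuous if all nodes are sinks. Then a stationary ergodic source is transmissible at ratio $b$ if and only if
$$H(X_\Phi|X_U)\le b\,f(U)\qquad(U\cap\Psi\ne\emptyset).\tag{6.2}$$
Plan codes suffice, with multiple-access codes in place of the channel codes.

*Proof.* For the converse, group the outputs by nodes in the derivation of (3.1). The inputs on $E_v\setminus\partial U$ are functions of $\Omega_i$ when $v\in U$. Hence
$$I(X_\Phi^k;Z_{U,i}|\Omega_i)\le\sum_{v\in U}\big[H(Z_{v,i}|\xi_{E_v\setminus\partial U,\,i})-H(Z_{v,i}|\xi_{E_v,i})\big]\le f(U).$$
Fano's inequality then gives (6.2).

For the direct part we use two standard facts.

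* For a product input distribution, $A\mapsto I(\xi_A;Z_v|\xi_{E_v\setminus A})$ is a polymatroid. Nonnegative rates whose sum over each nonempty $A$ is strictly below this function are achievable with vanishing average error probability [18].
* For any chain of sets in a polymatroid, the greedy rule gives a point of the polymatroid polytope that is tight on every set of the chain and on the ground set [19].

By regularity, both facts apply to $f_v$. Let $\mathcal C$ be the set of nonnegative vectors $c$, supported on $E$, with $\sum_{e\in A}c_e\le f_v(A)$ for all $v$ and $A\subset E_v$. Fix $\kappa>1$. As in Section 3, a sufficiently small $\eta>0$ gives $h_\eta(V)-h_\eta(U)\le\kappa bf(U)$ whenever $U$ meets $\Psi$.

Take any prices $\ell\ge0$ on the complete directed graph, and apply Lemma 3.1. For fixed $v$, the sets $E_v\cap\partial U$ with $v\in U\in\mathcal L$ form a chain. So there is $c\in\mathcal C$ such that $c(\partial U)=f(U)$ for all $U\in\mathcal L$ and $c^{\rm in}(v)=f_v(E_v)$ for all $v$. By (6.1), this $c$ satisfies (2.1) at every non-sink. Consequently
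$$\ell\cdot L_\pi^{h_\eta}\le\kappa b\sum_Uy_Uf(U)=\kappa b\sum_Uy_U\,c(\partial U)\le\kappa b\,\ell\cdot c.$$
It follows that the convex hull of the vectors $L_\pi^{h_\eta}-\kappa bc$, $c\in\mathcal C$, cannot be strictly separated from the nonpositive orthant. Since this hull is compact, it meets that orthant. Thus (3.9) holds for a single $c\in\mathcal C$, with plans that use only edges having $c_e>0$.

Use the schedule of Section 3, with multiple-access codes of rates $c_e/\kappa$. Pad each message to full length. In each slot, add to each message a fresh uniform mask known at both ends of its edge. The messages entering a node are then independent and uniform, so the average error bound applies. Finally, fix masks for which the total error probability is no larger than its mean. ∎

**Remark 6.1.** For Aref networks and deterministic linear networks, Yassaee and Aref [20] obtain matching conditions by joint decoding. For independent messages, Kannan, Raja and Viswanath [21] combine local channel codes with polymatroidal flows. In Theorem 6.1, the point is that one rate vector for each noisy multiple-access channel serves all the sinks of a correlated source at once.

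## References

[1] T. S. Han, "Multicasting correlated multiple sources to multiple sinks over a noisy network," arXiv:0901.0608, 2009.

[2] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] T. S. Han, "Slepian–Wolf–Cover theorem for networks of channels," *Information and Control*, vol. 47, 1980.

[4] J. Barros and S. D. Servetto, "Network information flow with correlated sources," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] A. Ramamoorthy, K. Jain, P. A. Chou and M. Effros, "Separating distributed source coding from network coding," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] S. Salamatian, A. Cohen and M. Médard, "Efficient coding for multi-source networks using Gács–Körner common information," arXiv:1601.06882, 2016.

[7] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, 1973.

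[8] J. Bang-Jensen, A. Frank and B. Jackson, "Preserving and increasing local edge-connectivity in mixed graphs," *SIAM J. Discrete Math.*, vol. 8, 1995.

[9] Z. Li, B. Li and L. C. Lau, "A constant bound on throughput improvement of multicast network coding in undirected networks," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] O. Durand de Gevigney, V.-H. Nguyen and Z. Szigeti, "Matroid-based packing of arborescences," *SIAM J. Discrete Math.*, vol. 27, 2013.

[11] T. Matsuoka and Z. Szigeti, "Polymatroid-based capacitated packing of branchings," Technical Report METR 2017-15, University of Tokyo, 2017.

[12] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[13] E. Arıkan, "Source polarization," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010.

[14] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

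[15] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641, 2016.

[16] R. Cristescu, B. Beferull-Lozano and M. Vetterli, "Networked Slepian–Wolf: theory, algorithms, and scaling laws," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] A. Ramamoorthy, "Minimum cost distributed source coding over a network," arXiv:0704.2808, 2007.

[18] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Information and Control*, vol. 40, 1979.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[20] M. H. Yassaee and M. R. Aref, "Slepian–Wolf coding over cooperative relay networks," arXiv:0910.3509, 2009.

[21] S. Kannan, A. Raja and P. Viswanath, "Local phy + global flow: a layering principle for wireless networks," in *Proc. IEEE Int. Symp. Inf. Theory*, 2011.
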